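# A sharp factor e in the detection delay of conditionally valid $p$-value charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a chart can detect a change if it must turn conditionally super-uniform $p$-values into conditionally super-uniform $p$-values. The chart may be randomised and may pool the past in any way, but it may not depend on the alarm level $\alpha$. After the change, the inputs are independent with a common nonincreasing density, at Kullback–Leibler divergence $I\in(0,\infty)$ from the uniform law. We prove that the mean time to the $k$th alarm, divided by $I^{-1}\log(1/\alpha)$, has upper limit at least $\mathrm{e}k$ as $\alpha\to0$. For each $k$, we build a chart from $e$-values that attains $\mathrm{e}k$ for all such alternatives, uniformly in the change time, conditionally on no earlier false alarm. The constants for different $k$ obey a Kraft-type inequality, and the best factor that can replace $\mathrm{e}$ for all $k\le K$ at once is asymptotic to $\log K$. If validity is also required conditionally on the past raw $p$-values, no chart has a smaller mean delay than the unsmoothed one. These results answer a question of Nguyen & Wang (2026).

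## 1 Introduction

In statistical process control (SPC), small persistent changes are usually detected by pooling evidence over time, as in the cumulative sum (CUSUM) chart of Page (1954) and the exponentially weighted moving average (EWMA) chart of Roberts (1959). For independent and identically distributed (IID) data, the gain is well understood. If the in-control (IC) average run length (ARL) must be at least $1/\alpha$, the best worst-case delay is asymptotic to $I^{-1}\log(1/\alpha)$, where $I$ is the Kullback–Leibler divergence of the change, and CUSUM attains it (Lorden, 1971; Lai, 1998). The $e$-detectors of Shin et al. (2024) extend ARL control with logarithmic delay to nonparametric problems.

One can also chart $p$-values, which puts different tests on one scale and leaves the choice of $\alpha$ to the user (Li et al., 2013). Nguyen & Wang (2026) show that conditional super-uniformity of the charted values makes the mean time to the $k$th false alarm (the $k$-ARL) at least $k/\alpha$, for every $k$ and $\alpha$. Their Proposition 7 gives an EWMA-like chart that preserves this property. However, that chart is never smaller than the current raw $p$-value, so it never signals sooner. In their Appendix, they leave open whether $e$-values give a useful way to pool over time while preserving the property.

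The closest positive result that we know of concerns a weaker property. Ramdas (2026, App. A.3) shows that, for IID data, the reciprocal of the CUSUM likelihood ratio falls below $\alpha$ with probability at most $\alpha$, given that it has not done so before. This holds for all $\alpha$, at no cost in delay. It conditions on the absence of an alarm, whereas conditional super-uniformity conditions on the values already charted.

We determine the cost of the stronger property, for charts that do not depend on $\alpha$ and for IID alternatives with a nonincreasing density and $0<I<\infty$. The answer depends on what is conditioned upon. If the past raw $p$-values are included, pooling cannot reduce the mean delay. The $k$-ARL guarantee, however, needs only the chart's own past. Logarithmic delay is then possible, and the best constant, as an upper limit when $\alpha\to0$, is exactly $\mathrm{e}$ times that of CUSUM. We also find the best constant for the $k$th alarm and quantify the conflict between different values of $k$.

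The reason for the loss is that a conditionally valid chart cannot report the same evidence twice. Reporting a small value $q$ uses up about $\log(1/q)$ of a budget that grows at rate $I$, and this is wasted on any user whose level is below $q$. The chart therefore faces the online bidding problem, in which one pays for every bid until one of them reaches an unknown target. The optimal ratios for that problem are $4$ for deterministic and $\mathrm{e}$ for randomised bidders (Chrobak et al., 2008). These two constants, and the use of randomly shifted geometric bids, come from that literature. Our contributions are the reduction of every conditionally valid chart to a bidder, the bounds on the mean times to several alarms, and a chart that attains the bounds without knowing the change time, the alternative or the IC law.

Section 2 contains the setup and results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are collected in the Appendix.

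## 2 Main results

### 2.1 Technical setup

The input is a sequence $(P_t)_{t\in\mathbb N}$ in $[0,1]$. We call its law $\mathrm P$ *IC* if the sequence is adapted to a filtration $(\mathcal F_t)_t$ for which
$$
\mathrm P(P_t\le\alpha\mid\mathcal F_{t-1})\le\alpha\quad\text{a.s., for all }t\in\mathbb N,\ \alpha\in[0,1].\tag{1}
$$
We write $\mathrm P_0$ for the IC law under which the inputs are IID uniform.

A *chart* is a sequence $Q_t=q_t(P_1,\dots,P_t,\xi)\in[0,1]$, where $\xi$ is auxiliary randomness, independent of the inputs and their filtration. The measurable maps $q_t$ do not involve $\alpha$. An alarm at level $\alpha$ is a time with $Q_t\le\alpha$, and $R_k(\alpha)\le\infty$ is the time of the $k$th alarm.

The chart is *conditionally valid* under $\mathrm P$ if
$$
\mathrm P(Q_t\le\alpha\mid Q_1,\dots,Q_{t-1})\le\alpha\quad\text{a.s., for all }t\in\mathbb N,\ \alpha\in[0,1].\tag{2}
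$$
By the tower property, (2) holds exactly when $(Q_t)_t$ satisfies (1) in some filtration. This is the hypothesis under which Nguyen & Wang (2026, Prop. 4) prove that $\mathrm ER_k(\alpha)\ge k/\alpha$. A chart *preserves conditional super-uniformity* if (2) holds under every IC law.

Let $\mathcal G$ be the set of distribution functions $G$ on $[0,1]$ that have a nonincreasing density $g$ with
$$
0<I=\int_0^1g(p)\log g(p)\,\mathrm dp<\infty .
$$
Under $\mathrm P_G$, the inputs are IID with law $G$. Under $\mathrm P_{\nu,G}$, they follow an IC law $\mathrm P$ up to time $\nu$ and are then IID with law $G$, independently of the past. Following Pollak (1985), the worst-case delay is
$$
D_k(\alpha)=\sup_{\mathrm P\text{ IC}}\ \sup_{\nu\ge0}\ \mathrm E_{\nu,G}\bigl[R_k(\alpha)-\nu\mid R_1(\alpha)>\nu\bigr].
$$
We study the delay constants
$$
\Delta_k=\limsup_{\alpha\downarrow0}\frac{I\,\mathrm E_GR_k(\alpha)}{\log(1/\alpha)},\qquad
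\bar\Delta_k=\limsup_{\alpha\downarrow0}\frac{I\,D_k(\alpha)}{\log(1/\alpha)} .
$$
Taking $\nu=0$ shows that $\Delta_k\le\bar\Delta_k$. We bound $\Delta_k$ from below and $\bar\Delta_k$ from above.

### 2.2 Conditioning on the raw $p$-values

We begin with an elementary consequence of the Neyman–Pearson argument. Let $\mathcal H_t=\sigma(P_s,Q_s:s\le t)$.

**Proposition 1.** *Let $G\in\mathcal G$ and $\alpha\in(0,1)$. If $\mathrm P_0(Q_t\le\alpha\mid\mathcal H_{t-1})\le\alpha$ a.s. for all $t$, then*
$$
\mathrm E_GR_k(\alpha)\ge k/G(\alpha)\quad\text{for all }k,
$$
*with equality for $Q_t=P_t$. If the hypothesis holds for every $\alpha$, then $\Delta_k=\infty$ for all $k$.*

This covers every chart that is conditionally super-uniform in the filtration of its input, including the chart of Nguyen & Wang (2026, Prop. 7). Any gain from pooling must therefore come from using a smaller filtration.

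### 2.3 Lower bounds on the delay

The next result needs validity only under $\mathrm P_0$, and it allows the chart to be designed for a known $G$.

**Proposition 2.** *Let $G\in\mathcal G$, and let the chart be conditionally valid under $\mathrm P_0$. Then:*

1. *$\Delta_k\ge\mathrm ek$ for every $k\ge1$.*
2. *$\sum_{k=1}^\infty1/\Delta_k\le1$.*
3. *For every $k\ge1$, $\mathrm P_G$-almost surely,*
$$
\limsup_{\alpha\downarrow0}\frac{I\,R_k(\alpha)}{\log(1/\alpha)}\ge\frac{(k+1)^{k+1}}{k^k}.
$$

Part 1 also holds on average over the levels. Its proof shows that the mean of $I\,\mathrm E_GR_k(\mathrm e^{-L})/L$ over $L\in[1,A]$, weighted by $\mathrm dL/L$, has lower limit at least $\mathrm ek$ as $A\to\infty$.

The constant in part 3 equals $4$ when $k=1$. The inequality for sequences behind it is known from the problem of searching $k+1$ rays (Baeza-Yates et al., 1993).

### 2.4 A chart that attains the bounds

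A nonincreasing function $\gamma\ge0$ on $[0,1]$ with integral at most one is a $p$-to-$e$ calibrator, that is, $\mathrm E\gamma(P)\le1$ for every super-uniform $P$ (Vovk & Wang, 2021). Hore et al. (2026) study how to learn calibrators from data. For our first-order results, a countable mixture suffices.

Let $\gamma_1(p)=1/(2\sqrt p)$. Let $\gamma_2,\gamma_3,\dots$ list the nonincreasing step functions with finitely many dyadic breakpoints, positive rational values and integral at most one. For a block $B$ of consecutive times, set
$$
E_B=\sum_{l\ge1}2^{-l}\prod_{s\in B}\gamma_l(P_s).
$$

Fix a ratio $\rho>1$ and weights $w_1\ge w_2\ge\dots\ge0$ with sum one. The *ladder chart* runs in cycles, each made of stages $j=0,1,2,\dots$. Stage $j$ proceeds as follows.

1. With probability $1/(j+1)$, *refresh* the phase by drawing $\varphi_j\sim\mathrm{Unif}[0,1)$. Otherwise, set $\varphi_j=\varphi_{j-1}$. All draws are independent. Put $z_j=\rho^{j+\varphi_j}/w_1$.
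2. Read consecutive blocks of lengths $\lfloor w_1z_j\rfloor,\lfloor w_2z_j\rfloor,\dots$, omitting those of length zero. Report $Q_t=\min\{1,1/E_B\}$ at the last time of each block $B$, and $Q_t=1$ at all other times.
3. The stage *passes* if the value reported for its first block is at most $\rho^{-2j}$. When the stage is complete, go to stage $j+1$ if it passed. Otherwise, start a new cycle at stage $0$.

The first block is never empty, stage $j$ has length at most $z_j$, and $z_j$ increases along a cycle. Step 3 makes long blocks rare while the process is IC. The refreshes are needed because the chance of passing the early stages depends on the phase, so a phase drawn only once would not be uniform in the cycle that detects the change.

Let $v_k$ be the $k$th largest of the numbers $w_i\rho^{-d}$, for integers $i\ge1$ and $d\ge0$, counted with multiplicity.

**Proposition 3.** *The ladder chart preserves conditional super-uniformity. For every $G\in\mathcal G$ and $k\ge1$,*
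$$
\bar\Delta_k\le\frac{\rho}{v_k\log\rho}.
$$
*If instead all phases are fixed at zero, $w_1=1$ and $\rho=1+1/k$, the chart still preserves conditional super-uniformity, and it attains equality in part 3 of Proposition 2 for that $k$.*

Propositions 2 and 3 together give the optimal constants.

**Corollary 4.** *Fix $G\in\mathcal G$, and consider all charts that preserve conditional super-uniformity. The following statements hold for $\Delta_k$ and also for $\bar\Delta_k$. The charts that give the upper bounds do not depend on $G$.*

1. *For each $k$, the minimum of $\Delta_k$ is $\mathrm ek$. It is attained by the ladder chart with $w_1=1$ and $\rho=\mathrm e^{1/k}$.*
2. *Let $0<a_1\le a_2\le\cdots$ be finite. A chart with $\sup_k\Delta_k/a_k<\infty$ exists if and only if $\sum_k1/a_k<\infty$. Moreover, the supremum of $\sum_k1/\Delta_k$ over charts is $1$.*
3. *As $K\to\infty$, the infimum over charts of $\max_{k\le K}\Delta_k/k$ is $(1+o(1))\log K$.*

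**Remark 5.** Exact calibration under $\mathrm P_0$ does not increase $\Delta_k$. Let $F_t$ be the conditional distribution function of $Q_t$ given $Q_1,\dots,Q_{t-1}$ under $\mathrm P_0$, and let $V_t$ be fresh independent uniforms. The randomised form of the transform of Rosenblatt (1952),
$$
Q_t'=(1-V_t)F_t(Q_t-)+V_tF_t(Q_t),
$$
is IID uniform under $\mathrm P_0$, and (2) gives $Q_t'\le Q_t$. Hence $\mathrm ek$ is also the minimum of $\Delta_k$ over charts that map IID uniform inputs to IID uniform outputs. Under $\mathrm P_0$, these charts have $k$-ARL exactly $k/\alpha$.

## 3 Example applications

### 3.1 A normal mean shift

Let independent observations $X_t$ change from $\mathrm N(0,1)$ to $\mathrm N(\delta,1)$, where $\delta>0$, and take $P_t=1-\Phi(X_t)$. Then $G(\alpha)=\Phi(\delta+\Phi^{-1}(\alpha))$ belongs to $\mathcal G$, and $I=\delta^2/2$. The table shows the best delay to the first alarm under three validity requirements. The last two rows are first-order values, in the sense of upper limits.

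| Validity required given | Best delay | Attained by |
|---|---|---|
| the past raw and charted values | $1/G(\alpha)=\alpha^{-1+o(1)}$ | the raw chart |
| the past charted values | $2\mathrm e\,\delta^{-2}\log(1/\alpha)$ | the ladder chart |
| no earlier alarm | $2\delta^{-2}\log(1/\alpha)$ | CUSUM, with $\delta$ known |

### 3.2 Several alarm rules for one chart

Nguyen & Wang (2026) assess their charts at $k=1$ and $k=5$. The ladder chart with $w_1=1$ and $\rho=\mathrm e^{1/5}$ has the optimal value $\bar\Delta_5=5\mathrm e\approx13.6$, together with $\bar\Delta_1\le5\mathrm e^{1/5}\approx6.1$.

When all $k$ are of interest, Corollary 4 shows that one chart can have $\bar\Delta_k=O(k\log^2k)$. No conditionally valid chart has $\Delta_k=O(k)$, or even $\Delta_k=O(k\log k)$.

## 4 Concluding remarks

Pooling by $e$-values can preserve conditional super-uniformity, and with it the bound $k/\alpha$ on the $k$-ARL, while giving logarithmic delay against every alternative in $\mathcal G$. For one chart used at all levels, the cost relative to CUSUM is a factor $\mathrm e$. The lower bounds do not apply to a chart that is redesigned for each $\alpha$.

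The optimality statements are first-order. The start-up cost of the ladder chart can be large for weak alternatives, and we make no claim about its performance at conventional levels.

Our upper bound also averages over the pre-change history. Under the criterion of Lorden (1971), which takes the worst history, the lower bounds remain valid, but we have not determined the optimal constant.

## Appendix: Proofs of technical results

Throughout, $\Lambda_t=\prod_{s\le t}g(P_s)$ is the density of $\mathrm P_G$ with respect to $\mathrm P_0$ on $\sigma(\xi,P_1,\dots,P_t)$.

### Proof of Proposition 1

Since $g$ is nonincreasing,
$$
\{g(P_t)-g(\alpha)\}\bigl(\mathbf 1_{\{Q_t\le\alpha\}}-\mathbf 1_{\{P_t\le\alpha\}}\bigr)\le0 .
$$
Also, $\Lambda_{t-1}$ is $\mathcal H_{t-1}$-measurable, and $P_t$ is independent of $\mathcal H_{t-1}$. Hence, $\mathrm P_G$-almost surely,
$$
\begin{aligned}
\mathrm P_G(Q_t\le\alpha\mid\mathcal H_{t-1})&=\mathrm E_0\bigl[g(P_t)\mathbf 1_{\{Q_t\le\alpha\}}\mid\mathcal H_{t-1}\bigr]\\
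&\le G(\alpha)+g(\alpha)\{\mathrm P_0(Q_t\le\alpha\mid\mathcal H_{t-1})-\alpha\}\le G(\alpha).
\end{aligned}
$$
The number of alarms up to time $t$, minus $tG(\alpha)$, is therefore a $\mathrm P_G$-supermartingale. Stopping it at $\min\{R_k,n\}$ gives $k\,\mathrm P_G(R_k\le n)\le G(\alpha)\mathrm E_GR_k$. If $\mathrm E_GR_k<\infty$, letting $n\to\infty$ proves the bound, and otherwise it is trivial. For $Q_t=P_t$, the time $R_k$ is negative binomial with mean $k/G(\alpha)$.

By Jensen's inequality, $G(\alpha)\log\{G(\alpha)/\alpha\}\le\int_0^\alpha g\log g$, which tends to zero with $\alpha$. Since $G(\alpha)\log G(\alpha)\to0$, it follows that $G(\alpha)\log(1/\alpha)\to0$. Thus $\Delta_k=\infty$. ∎

### Proof of Proposition 2

Put $Y_t=\log(1/Q_t)$ and $r_k(L)=R_k(\mathrm e^{-L})$, so that $r_k(L)$ is the $k$th time at which $Y_t\ge L$. The first lemma makes the evidence budget precise.

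**Lemma 6.** *For each $J>I$, there is a $y_0>0$ such that, $\mathrm P_G$-almost surely, all $Y_t$ are finite and*
$$
\sum_{s\le t}Y_s\mathbf 1_{\{Y_s>y_0\}}\le Jt\quad\text{for all sufficiently large }t.\tag{3}
$$

*Proof.* For $\varepsilon\in(0,1/2)$, the function $h(q)=1-\varepsilon+\varepsilon^2q^{\varepsilon-1}$ is a calibrator. By (2), $M_t=\prod_{s\le t}h(Q_s)$ satisfies $\mathrm E_0M_t\le1$, and so $\mathrm E_G[M_t/\Lambda_t]\le1$. In particular, every $Y_t$ is finite $\mathrm P_G$-almost surely.

Markov's inequality and the Borel–Cantelli lemma give $M_t\le t^2\Lambda_t$ for all large $t$. By the strong law of large numbers, $\limsup_tt^{-1}\log M_t\le I$, $\mathrm P_G$-almost surely.

Set $y_0=2\varepsilon^{-1}\log(1/\varepsilon)$. We always have $h\ge1-\varepsilon$. When $Y_s>y_0$, we also have
$$
\log h(Q_s)\ge2\log\varepsilon+(1-\varepsilon)Y_s\ge(1-2\varepsilon)Y_s .
$$
Therefore
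$$
\log M_t\ge t\log(1-\varepsilon)+(1-2\varepsilon)\sum_{s\le t}Y_s\mathbf 1_{\{Y_s>y_0\}}.
$$
It remains to choose $\varepsilon$ so that $\{I-\log(1-\varepsilon)\}/(1-2\varepsilon)<J$. ∎

The second lemma extracts an ordered sequence of bids from the chart.

**Lemma 7.** *Fix $k$ and a path on which the conclusion of Lemma 6 holds and $r_k(L)<\infty$ for all $L$. There are numbers $0<x_1\le x_2\le\cdots$, tending to infinity, such that*
$$
Jr_k(L)\ge x_1+\dots+x_{n(L)+k}\quad\text{for all large }L,\tag{4}
$$
*where $n(L)=\#\{j:x_j<L\}$.*

*Proof.* Call $t$ a record if $Y_t>y_0$ and at most $k-1$ earlier times $s$ have $Y_s\ge Y_t$. Let $L>y_0$. Each of the first $k$ times with $Y_t\ge L$ is a record, and every record with $Y_t<L$ occurs before $r_k(L)$. The record values are thus unbounded, with finitely many below each $L$. List them in nondecreasing order, with multiplicity, as $(x_j)_j$.

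By time $r_k(L)$, the path has produced all of $x_1,\dots,x_{n(L)}$. It has also produced $k$ record values that are at least $L$, whose sum is at least $x_{n(L)+1}+\dots+x_{n(L)+k}$. Since all $Y_t$ are finite, $r_k(L)\to\infty$ as $L\to\infty$. We may therefore apply (3) at $t=r_k(L)$ for large $L$. ∎

For $A>1$, define
$$
Z_k(A)=\frac1{\log A}\int_1^A\frac{r_k(L)}{L^2}\,\mathrm dL .
$$
Tonelli's theorem and the monotonicity of $r_k$ give
$$
\limsup_{A\to\infty}\mathrm E_GZ_k(A)\le\Delta_k/I.\tag{5}
$$

*Part 1.* We show that $\liminf_AZ_k(A)\ge\mathrm ek/J$ almost surely. This is trivial if $r_k(L)=\infty$ for some $L$, so take a path as in Lemma 7. Choose $j_0$ such that $x_{j_0}\ge1$ and (4) holds for all $L>x_{j_0}$. Then, for all $L\ge1$,
$$
Jr_k(L)\ge\sum_{j\ge j_0}x_{j+k}\mathbf 1_{\{x_j<L\}}.
$$
Fix $\varepsilon\in(0,1)$, take $A$ large, and put $n=n(\varepsilon A)$. Using the inequality $x\ge\mathrm e\log x$ and then telescoping, we obtain
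$$
\begin{aligned}
J\int_1^A\frac{r_k(L)}{L^2}\,\mathrm dL
&\ge\sum_{j=j_0}^nx_{j+k}\Bigl(\frac1{x_j}-\frac1A\Bigr)
\ge(1-\varepsilon)\sum_{j=j_0}^n\frac{x_{j+k}}{x_j}\\
&\ge(1-\varepsilon)\,\mathrm e\sum_{j=j_0}^n\log\frac{x_{j+k}}{x_j}
=(1-\varepsilon)\,\mathrm e\sum_{i=1}^k\log\frac{x_{n+i}}{x_{j_0+i-1}}.
\end{aligned}
$$
Each $x_{n+i}$ is at least $\varepsilon A$, so $\liminf_AZ_k(A)\ge(1-\varepsilon)\mathrm ek/J$. Let $\varepsilon\downarrow0$, and then let $J\downarrow I$ along a sequence. Fatou's lemma and (5) give $\Delta_k\ge\mathrm ek$.

*Part 2.* The constants $\Delta_k$ are positive and nondecreasing in $k$. It thus suffices to bound $\sum_{k\le K}1/\Delta_k$ for each $K$ with $\Delta_K<\infty$.

For real $t\ge1$, let $Y_{(k)}(t)$ be the $k$th largest of the values $Y_s$ with $s\le t$, and let it be zero if $t<k$. By (3), there is a finite, path-dependent $b$ such that $\sum_{k\le K}Y_{(k)}(t)\le Jt+b$ for all $t$. For $L\ge1$,
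$$
\frac1{r_k(L)}=\int_1^\infty\mathbf 1_{\{L\le Y_{(k)}(t)\}}\frac{\mathrm dt}{t^2}.
$$
Integrating over $L$ and summing over $k$ yields
$$
\sum_{k\le K}\int_1^A\frac{\mathrm dL}{r_k(L)}\le\int_1^A\frac{Jt+b}{t^2}\,\mathrm dt+\int_A^\infty\frac{KA}{t^2}\,\mathrm dt\le J\log A+b+K .
$$
Set $u_k=I/\Delta_k$. Integrating the inequality $u_k^2r_k(L)/L^2+1/r_k(L)\ge2u_k/L$ over $[1,A]$ now gives
$$
\liminf_{A\to\infty}\sum_{k\le K}u_k^2Z_k(A)\ge2\sum_{k\le K}u_k-J\quad\text{a.s.}
$$
By Fatou's lemma and (5), the expectation of the left side is at most $\sum_{k\le K}u_k^2\Delta_k/I=\sum_{k\le K}u_k$. Hence $\sum_{k\le K}u_k\le J$, and we let $J\downarrow I$.

*Part 3.* Take a path satisfying the conclusion of Lemma 6 on which $\limsup_LJr_k(L)/L<c<\infty$. Lemma 7 applies, and we write $\sigma_j=x_1+\dots+x_j$. Letting $L\downarrow x_j$ in (4) gives
$$
\sigma_{j+k}\le cx_j=c(\sigma_j-\sigma_{j-1})\quad\text{for all large }j .
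$$
In particular, $\theta=\liminf_j\sigma_j/\sigma_{j-1}$ lies in $[1,c]$. Divide the display by $\sigma_j$, and pass to the limit along a subsequence on which $\sigma_j/\sigma_{j-1}\to\theta$. This gives $\theta^k\le c(1-1/\theta)$. Thus $\theta>1$ and
$$
c\ge\frac{\theta^{k+1}}{\theta-1}\ge\frac{(k+1)^{k+1}}{k^k},
$$
since the middle expression is smallest at $\theta=1+1/k$. Letting $J\downarrow I$ along a sequence completes the proof. ∎

### Proof of Proposition 3

**Step 1: validity.** Fix an IC law, and let $\mathcal F_t'=\mathcal F_t\vee\sigma(\xi)$. By (1) and the independence of $\xi$, we have $\mathrm E[\gamma_l(P_t)\mid\mathcal F'_{t-1}]\le1$ for all $l$ and $t$. Hence $\mathrm E[E_{(s,t]}\mid\mathcal F_s']\le1$ for $s<t$, and Markov's inequality gives
$$
\mathrm P(1/E_{(s,t]}\le a\mid\mathcal F_s')\le a\quad\text{for }a\in[0,1].\tag{6}
$$
Let $\mathbb B_{s,t}$ be the event that $(s,t]$ is a block. It belongs to $\mathcal F'_s$, and on it $Q_u=1$ for $s<u<t$. So, for any $\mathbb C\in\sigma(Q_1,\dots,Q_{t-1})$, the event $\mathbb C\cap\mathbb B_{s,t}$ belongs to $\mathcal F'_s$. For $\alpha<1$, an alarm can occur only at the end of a block. Since the events $\mathbb B_{s,t}$ are disjoint for different $s$,
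$$
\mathrm P(\mathbb C,\,Q_t\le\alpha)=\sum_{s<t}\mathrm P\bigl(\mathbb C\cap\mathbb B_{s,t},\,1/E_{(s,t]}\le\alpha\bigr)\le\alpha\,\mathrm P(\mathbb C).
$$
This proves (2), whether the phases are random or fixed at zero.

For the remaining steps, fix $G$, $k$ and $\mu\in(0,I)$. The positive constants $C$ and $c$ may change from line to line, and depend only on $G,k,\mu,\rho$ and the weights.

**Step 2: one stage after the change.** Let $g_n$ be the average of $g$ over the dyadic intervals of length $2^{-n}$. Then $g_n$ is a calibrator, $g_n\to g$ almost everywhere, and $\int g\log g_n=\int g_n\log g_n$. By Fatou's lemma, the lower limit of these integrals is at least $I$.

Take $n$ large, mix $g_n$ with a small weight on the constant function $1$, and round its values down to a fine rational grid. This gives an $l\ge2$ with $\mathrm E_G\log\gamma_l(P_1)>\mu$. Since $\log\gamma_l$ is bounded, Hoeffding's inequality yields
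$$
\mathrm P_G(\log E_B<\mu|B|)\le C\mathrm e^{-c|B|}.
$$

Call a stage *bad* if it does not pass, or if one of its first $k$ blocks has $\log E_B<\mu|B|$. For large $j$, each of these blocks in stage $j$ has length at least $c\rho^j$, and $\mu\lfloor w_1z_j\rfloor\ge2j\log\rho$. So, with IID inputs from $G$, and given the past and the phase, stage $j$ is bad with probability at most
$$
\beta_j=C\exp(-c\rho^j).
$$

Stage $j$ also passes with conditional probability at least some fixed $p_j>0$. Indeed, its first block has length between $1$ and $\rho^{j+1}$, and $G(u)\ge u$ for all $u\in[0,1]$. If all inputs in that block are at most $\rho^{-4j}/16$, then the term $l=1$ alone gives $E_B\ge\rho^{2j}$. Thus, from the start of any stage, the cycle continues for ever with probability at least
$$
\pi=\prod_{j\ge0}\max\{p_j,1-\beta_j\}>0 .
$$

**Step 3: the delay from the start of a stage.** Write
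$$
\alpha=\mathrm e^{-L},\qquad y=\frac{L/\mu+1}{v_k},\qquad\kappa=\frac{\rho}{\log\rho}.
$$
Suppose that stage $j$ is about to begin and that all future inputs are IID from $G$. Let $W_j$ be the supremum, over the previous phase, of the mean time to $k$ further alarms. We claim that
$$
\limsup_{L\to\infty}W_j/y\le\kappa\ \text{ for each fixed }j,\qquad W_j\le C(\rho^j+y)\ \text{ for all }j,\text{ once }L\text{ is large}.\tag{7}
$$

For the analysis, continue the stages $j,j+1,\dots$ whether or not they pass. This agrees with the chart up to the end of the first stage that does not pass. Call a block *long* if its length is at least $L/\mu$. A long block among the first $k$ blocks of a stage that is not bad raises an alarm.

Let $n^*=\min\{n\ge j:z_n\ge y\}$. Put $\bar n=n^*$ if $n^*-k+1\ge j$ and no refresh occurs at a stage in $(n^*-k+1,n^*]$. Otherwise, put $\bar n=n^*+k-1$. For each $n\ge\bar n$, the stages $n-k+1,\dots,n$ together have at least $k$ long blocks among their first $k$ blocks. We check this in the two cases.

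- In the first case, $z_{n-d}\ge z_{n^*-d}\ge\rho^{-d}y$ for $0\le d<k$. The array $w_i\rho^{-d}$ is nonincreasing in both indices, so at least $k$ pairs with $i\le k$ and $d<k$ have $w_i\rho^{-d}\ge v_k$. For these pairs, $w_iz_{n-d}\ge L/\mu+1$.
- In the second case, the first block of each of the $k$ stages is long, because $w_1\ge v_k$.

Run stages until, at the end of one of them, either $k$ alarms have been collected (a *success*) or the stage has not passed. Let $T$ be the time taken by this attempt. A stage after $\bar n$ is run only if one of the preceding $k$ stages is bad. Hence
$$
T\le S+\sum_{n\ge j}\mathbf 1_{\{\text{stage }n\text{ is bad}\}}\sum_{d=1}^kz_{n+d},\qquad\text{where }S=\sum_{n=j}^{\bar n}z_n\le C(\rho^j+y).\tag{8}
$$
The double sum has mean at most $C\sum_n\beta_n\rho^n\le C$.

We next sharpen the bound on $S$. Fix $j_0>j$, and let $\mathbb A$ be the event that stages $j,\dots,j_0-1$ all pass, so that $\mathrm P(\mathbb A)\ge\pi$. The error terms below refer to $L\to\infty$ with $j$ and $j_0$ fixed, and they are uniform in the previous phase. We have
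$$
\sum_{n=j}^{n^*}z_n\le O(1)+\sum_{n>j_0}z_n\mathbf 1_{\{z_{n-1}<y\}}.
$$
For $n>j_0$, let $\Gamma_n$ be the event that a refresh occurs at one of the stages $j_0,\dots,n-1$ and that none occurs at stage $n$. This event is independent of $\mathbb A$, and
$$
\mathrm P(\Gamma_n^c)\le\frac{j_0}n+\frac1{n+1}.
$$
Given $\mathbb A\cap\Gamma_n$, the common phase $\varphi_{n-1}=\varphi_n$ is uniform. With $x=\log_\rho(w_1y)$, we obtain
$$
\begin{aligned}
\mathrm E\Bigl[\sum_{n>j_0}z_n\mathbf 1_{\{z_{n-1}<y\}}\Bigm|\mathbb A\Bigr]
&\le\sum_{n>j_0}\int_0^1\frac{\rho^{n+u}}{w_1}\mathbf 1_{\{n+u<x+1\}}\,\mathrm du+\sum_{j_0<n<x+1}\frac{\rho^{n+1}}{w_1}\cdot\frac{j_0+1}{n}\\
&\le\frac{\rho^{x+1}}{w_1\log\rho}+o(y)=\kappa y+o(y).
\end{aligned}
$$
For large $L$, we have $|n^*-x|\le1$. The event $\bar n>n^*$ then requires a refresh at one of $O(1)$ deterministic stages near $x$, which has probability $O(1/x)$ given $\mathbb A$. On that event, the extra stages add $O(y)$ to $S$. Thus $\mathrm E[S\mid\mathbb A]\le\kappa y+o(y)$. Since $T=O(1)$ outside $\mathbb A$, (8) gives
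$$
\mathrm ET\le\mathrm P(\mathbb A)\kappa y+o(y).
$$
For large $L$, the attempt succeeds if $\mathbb A$ occurs and no stage $n\ge j_0$ is bad. So
$$
\mathrm P(\text{success})\ge\mathrm P(\mathbb A)-\eta,\qquad\text{where }\eta=\sum_{n\ge j_0}\beta_n .
$$

After an unsuccessful attempt, a new cycle begins, and we may discard the alarms collected so far. For $j=0$, successive attempts are IID. If $j_0$ is so large that $\eta<\pi$, Wald's identity gives
$$
W_0\le\frac{\mathrm ET}{\mathrm P(\text{success})}\le\frac{\pi}{\pi-\eta}\,\kappa y+o(y).
$$
Letting $j_0\to\infty$ proves the first claim of (7) for $j=0$.

For general $j$, the mean time to $k$ alarms is at most
$$
\mathrm ET+\{1-\mathrm P(\mathbb A)+\eta\}W_0\le(1+\eta)\kappa y+o(y),
$$
and we again let $j_0\to\infty$. The same mean time is always at most $\mathrm ET+W_0$, so (8) gives the second claim of (7).

**Step 4: the stage in progress at the change.** Let $N$ be the index of the stage that contains time $\nu+1$. We claim that, for all small $\alpha$, uniformly in $j$, $\nu$ and the IC law,
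$$
\mathrm P_{\nu,G}(N=j\mid R_1>\nu)\le C\rho^{\,j-j(j-1)}.\tag{9}
$$
Both events are determined by $\xi$ and the first $\nu$ inputs, so we may compute under the IC law $\mathrm P$. The case $j=0$ is trivial, so let $j\ge1$.

Stages $0,\dots,j$ have total length at most $\ell_j=\rho^{j+2}/\{(\rho-1)w_1\}$. On $\{N=j,R_1>\nu\}$, the current cycle therefore began at time $s+1$ for some $s\ge0$ with $\nu-\ell_j\le s\le\nu$, and its stages $0,\dots,j-1$ passed by time $\nu$.

Stage $j-1$ passed without raising an alarm, which is possible only if $\alpha<\rho^{-2(j-1)}$. We may assume this, since otherwise the left side of (9) is zero. Then $\alpha\ell_j\le C\sqrt\alpha\le1/2$ for small $\alpha$, and (2) gives
$$
\mathrm P(R_1>\nu)\ge(1-\alpha)^{\nu-s}\,\mathrm P(R_1>s)\ge\tfrac12\mathrm P(R_1>s).
$$
On the other hand, applying (6) at the start of each stage gives
$$
\mathrm P\bigl(R_1>s,\text{ a cycle begins at }s+1,\text{ and its stages }0,\dots,j-1\text{ pass}\bigr)\le\mathrm P(R_1>s)\prod_{i<j}\rho^{-2i}.
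$$
The product equals $\rho^{-j(j-1)}$. Summing over the at most $\ell_j+1$ values of $s$ proves (9).

**Step 5: the worst-case delay.** Stage $N$ ends within $\rho^{N+1}/w_1$ steps of time $\nu$. The chart then starts stage $N+1$ or stage $0$, with fresh inputs from $G$ and fresh random draws. Therefore
$$
\mathrm E_{\nu,G}[R_k-\nu\mid R_1>\nu]\le\sum_{j\ge0}\mathrm P_{\nu,G}(N=j\mid R_1>\nu)\Bigl(\frac{\rho^{j+1}}{w_1}+\max\{W_0,W_{j+1}\}\Bigr).
$$
Fix $j_1$. By (7), the terms with $j\le j_1$ contribute at most $\kappa y+o(y)$. By (7) and (9), the others contribute at most $Cy\sum_{j>j_1}\rho^{2j-j(j-1)}$. Both bounds are uniform in $\nu$ and the IC law.

Letting $L\to\infty$ and then $j_1\to\infty$ gives $\bar\Delta_k\le I\kappa/(\mu v_k)$. The stated bound follows as $\mu\uparrow I$.

**Step 6: fixed phases.** Now let $w_1=1$ and $z_j=\rho^j$. Step 2 still applies. Under $\mathrm P_G$, some cycle almost surely continues for ever, and by the Borel–Cantelli lemma only finitely many of its stages are bad. Let $n^*$ be the least $n$ with $\rho^n\ge L/\mu+1$. For large $L$, each of the stages $n^*,\dots,n^*+k-1$ of that cycle raises an alarm, so
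$$
R_k(\mathrm e^{-L})\le O(1)+\sum_{n<n^*+k}\rho^n\le O(1)+\frac{\rho^{k+1}}{\rho-1}\Bigl(\frac L\mu+1\Bigr).
$$
Taking $\rho=1+1/k$ and letting $\mu\uparrow I$ along a sequence gives equality in part 3 of Proposition 2. ∎

### Proof of Corollary 4

Since $\Delta_k\le\bar\Delta_k$, it suffices to prove the lower bounds for $\Delta_k$ and the upper bounds for $\bar\Delta_k$.

*Part 1.* If $w_1=1$, then $v_k=\rho^{1-k}$, and Proposition 3 gives
$$
\bar\Delta_k\le\rho^k/\log\rho.\tag{10}
$$
At $\rho=\mathrm e^{1/k}$, this equals $\mathrm ek$, matching part 1 of Proposition 2.

*Part 2.* Necessity follows from part 2 of Proposition 2. For sufficiency, take $\rho=\mathrm e$ and $w_k$ proportional to $1/a_k$. As $v_k\ge w_k$, we get $\bar\Delta_k\le\mathrm ea_k\sum_i1/a_i$. For the final claim, (10) gives $\sum_k1/\bar\Delta_k\ge(\log\rho)/(\rho-1)$, which tends to $1$ as $\rho\downarrow1$.

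*Part 3.* Part 2 of Proposition 2 gives $\max_{k\le K}\Delta_k/k\ge\sum_{k\le K}1/k\ge\log K$.

For the upper bound, fix $\rho\in(1,2]$. The number of pairs $i\ge1$, $d\ge0$ with $i\rho^d\le(\rho-1)k$ is
$$
\sum_{d\ge0}\lfloor(\rho-1)k\rho^{-d}\rfloor=\rho k-O(\log k).
$$
This is at least $k$ whenever $k$ exceeds some $k_0=k_0(\rho)$, and each such pair has $i\le k$. For $K>k_0$, set
$$
w_i=\frac1{s_K}\times\begin{cases}1/\{(\rho-1)i\},&i\le k_0,\\ 1/i,&k_0<i\le K,\\ 0,&i>K,\end{cases}
$$
where $s_K=\log K+O(1)$ is the normalising constant.

Then $v_k\ge1/\{(\rho-1)ks_K\}$ for all $k\le K$. For $k\le k_0$ this follows from $v_k\ge w_k$, and for $k>k_0$ it follows from the count above. Proposition 3 now gives
$$
\max_{k\le K}\frac{\bar\Delta_k}{k}\le\frac{\rho(\rho-1)}{\log\rho}\,s_K .
$$
Divide by $\log K$, let $K\to\infty$, and then let $\rho\downarrow1$. ∎
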